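# Sharp Iteration Bounds for a Nonmonotonic Trust Region Method with a Large Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case number of iterations of Zhu's nonmonotonic trust region method in terms of the tolerance $\varepsilon$, the $l_1$ penalty parameter $\rho$ and the memory $M$. The objective, its gradient, the initial infeasibility and the model matrices are bounded, first derivatives are Lipschitz, the constraint gradients are uniformly independent, and $\rho$ is fixed and dominates the multipliers. Each accepted step multiplies the radius by a fixed factor $r_2>1$ or $\beta<1$. If $\beta r_2^M<1$, the worst case has order $\varepsilon^{-2}+\rho^{1/2}\varepsilon^{-3/2}$, against $\rho\varepsilon^{-2}$ without the correction step. If $\beta r_2^M\ge1$, it has order $(M+1)\rho\varepsilon^{-2}$, whatever fixed number of corrections is made. The lower bounds are attained in three variables with exact reduced Hessians.

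## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^m$ and $m<n$. Zhu [12] globalized the reduced Hessian method of Nocedal and Overton [9] with a trust region and the merit function $\phi=f+\rho\|c\|_1$. When $\rho$ is large, the feasible set is the floor of a steep valley of $\phi$. This can result merely from the choice of units, since multiplying $c$ by a positive number has the same effect on the iteration as multiplying $\rho$ by it.

The method has two devices for such valleys. One is a correction step of the kind used in [8] and [2]. The other is the nonmonotonic test of Grippo, Lampariello and Lucidi [7], which compares a trial value with the largest of the last $M+1$ values; Panier and Tits [11] used this test against the Maratos effect. In [12] it decides acceptance only, while the ordinary monotonic ratio controls the radius. Theorem 3.7 of [12] states that the lower limit of the Kuhn-Tucker residual is zero. We ask what the best quantitative form of that theorem is, and what each device contributes to it.

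Without constraints, steepest descent and Newton's method may need essentially $\varepsilon^{-2}$ iterations to bring the gradient below $\varepsilon$ [3], and nonmonotonic gradient-related methods have an upper bound of the same order [4]. For (1.1), with a feasibility tolerance $\delta$, the bound $O(\varepsilon^{-2}+\delta^{-1})$ is known for a line search SQP method [5]. Dimou and O'Neill [6] reach $O(\varepsilon^{-3/2}+\delta^{-1})$ for Lipschitz Hessians, using cubic regularization and correction steps. In these orders the penalty parameter counts as a constant. We know of no matching lower bound in $\rho$ for a method with corrections.

Allow $J\ge0$ corrections per trial, so that $J=1$ is Zhu's method. Let $r_2>1$ and $\beta<1$ be the factors applied to the radius after accepted steps. Under the boundedness and regularity assumptions of Section 3, we prove that the worst-case number of iterations has the exact order

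$$\frac1{\varepsilon^{2}}+\frac1{\rho\delta}+\frac1\varepsilon\Big(\frac\rho\varepsilon\Big)^{1/(J+1)}\qquad\text{if }\beta r_2^M<1, \tag{1.2}$$

$$(M+1)\Big(\frac{\rho}{\varepsilon^{2}}+\frac1\delta\Big)\qquad\text{if }\beta r_2^M\ge1. \tag{1.3}$$

Thus the correction step, introduced for local reasons, improves the global worst case, and memory can cancel the whole improvement. For instance, take $J=1$, $\beta=1/2$, $r_2=2$, $\delta=\varepsilon$ and $\rho=1/\varepsilon$. The order is $\varepsilon^{-2}$ for $M=0$ and $\varepsilon^{-3}$ for $M=1$.

Section 2 describes the algorithm. Section 3 proves the upper bounds and gives simple ways to avoid (1.3). Section 4 constructs the examples, including a single problem, independent of $\rho$, that separates the monotonic and nonmonotonic methods on an open set of starting points.

## 2. Algorithm

The norm $\|\cdot\|$ is Euclidean. Write $g=\nabla f$, let $A=\nabla c$ be the $n\times m$ matrix of constraint gradients, and put

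$$A^+=A(A^TA)^{-1},\qquad \lambda=(A^+)^Tg,\qquad h=\|c\|_1 .$$

The columns of $Z$ are an orthonormal basis of the null space of $A^T$. A subscript $k$ denotes evaluation at $x_k$. The *exact reduced Hessian* is $Z^T(\nabla^2f-\sum_i\lambda_i\nabla^2c_i)Z$.

A *trial* at $x_k$, with radius $\Delta$ and symmetric matrix $B_k$, begins with a solution $p^z$ of

$$\min\ (Z_k^Tg_k)^Tp^z+\tfrac12(p^z)^TB_kp^z\quad\text{s.t. }\|p^z\|\le\Delta .$$

Denote the minimum value by $-D$. Let $\alpha=\min\{1,\Delta/(\|A_k^+\|\|c_k\|)\}$, with $\alpha=1$ if $c_k=0$, and compute

$$w_0=x_k+Z_kp^z-\alpha A_k^+c_k,\qquad w_j=w_{j-1}-A_k^+e_{j-1}\quad(1\le j\le J), \tag{2.1}$$

where $e_j=c(w_j)-(1-\alpha)c_k$. The trial point is $w_J$. The predicted reduction and the reference value are

$$P=D+\alpha(\lambda_k^Tc_k+\rho h_k),\qquad F_k=\max_{0\le j\le\min\{k,M\}}\phi_{k-j}. \tag{2.2}$$

**Algorithm.** The parameters are $0<\mu<\eta<1$, $0<r_1\le\beta<1<r_2$ and $\bar\Delta>0$. The tolerances are $\varepsilon,\delta\in(0,1]$.

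Step 0. Choose $x_0$. Set $k=0$ and $\Delta=\bar\Delta$.

Step 1. If $\|Z_k^Tg_k\|\le\varepsilon$ and $h_k\le\delta$, stop. Otherwise choose $B_k$.

Step 2. Make a trial. If $F_k-\phi(w_J)<\mu P$, reject it, replace $\Delta$ by $r_1\Delta$ and repeat Step 2.

Step 3. Set $x_{k+1}=w_J$. Replace $\Delta$ by $r_2\Delta$ if

$$\phi_k-\phi(w_J)\ge\eta P, \tag{2.3}$$

and by $\beta\Delta$ otherwise. Increase $k$ by one and go to Step 1.

A trial satisfying (2.3) is called *good*. Good trials are always accepted. We write $\Delta_k$ and $P_k$ for the radius and predicted reduction of the trial accepted at $x_k$.

For $J=1$ this is the method of [12], with radius factors fixed inside the intervals allowed there and with the choice of $B_k$ left free. Zhu also increases $\rho$ when it is below $\tau+\|\lambda_k\|_\infty$, for a given $\tau>0$. Under the assumptions below this never happens if $\rho\ge2\tau$, so we keep $\rho$ fixed.

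## 3. Upper Bounds

Fix $L\ge1$. A run of $N$ completed iterations is called *admissible* if the following assumptions hold.

**Assumption A1.** A convex set $\Omega$ contains $x_0$ and all points $w_j$ computed in the run. For $x,x'\in\Omega$ and $v\in R^n$,

$$|f(x)|\le L,\qquad\|g(x)\|\le L,\qquad\|g(x)-g(x')\|\le L\|x-x'\|,$$
$$\|(A(x)-A(x'))^Tv\|_1\le L\|x-x'\|\|v\|.$$

**Assumption A2.** On $\Omega$, the matrix $A$ has full column rank and $\|A^+\|\le L$.

**Assumption A3.** $\|B_k\|\le L$, $h_0\le L$ and $\rho\ge2L^2$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $L,J,\mu,\eta,r_1,\beta,r_2,\bar\Delta$. In particular, they are independent of $M,\rho,\varepsilon,\delta,n,m$. Put

$$\omega=\min\{\varepsilon^2,\rho\delta\},\qquad T=\frac1\omega+\frac1\varepsilon\Big(\frac\rho\varepsilon\Big)^{1/(J+1)} .$$

Within a factor of two, (1.2) equals $T$ and (1.3) equals $(M+1)\rho/\omega$. Also $2\le T\le2\rho/\omega$.

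Throughout this section the run is admissible.

**Lemma 3.1.** *Every trial satisfies $\alpha h_k\ge\min\{h_k,\Delta/L\}$ and*

$$P\ge\tfrac12\rho\alpha h_k,\qquad P\ge\frac{\min\{\varepsilon\Delta,\omega\}}{2L}. \tag{3.1}$$

*If $\Delta\le1$, then also*

$$\|e_J\|_1\le C\Delta^{J+2},\qquad|\phi_k-\phi(w_J)-P|\le C(\Delta^2+\rho\Delta^{J+2}). \tag{3.2}$$

*Proof.* The bound on $\alpha h_k$ follows from A2 and $\|c_k\|\le h_k$. Since $\|\lambda_k\|_\infty\le L^2\le\rho/2$, we have $P\ge D+\rho\alpha h_k/2$. The Cauchy decrease estimate [10, Lemma 4.3] gives

$$D\ge\tfrac12\|Z_k^Tg_k\|\min\{\Delta,\|Z_k^Tg_k\|/L\}.$$

Either $\|Z_k^Tg_k\|>\varepsilon$ or $h_k>\delta$, and (3.1) follows.

Next, $\|w_0-x_k\|\le\sqrt2\Delta$ and $A_k^T(w_0-x_k)=-\alpha c_k$, so $\|e_0\|_1\le L\Delta^2$. For $d_j=w_j-w_{j-1}$ we have $A_k^Td_j=-e_{j-1}$, whence

$$e_j=\int_0^1\big(A(w_{j-1}+td_j)-A_k\big)^Td_j\,dt . \tag{3.3}$$

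By induction, $\|d_j\|\le C\Delta^{j+1}$ and $\|e_j\|_1\le C\Delta^{j+2}$. Finally,

$$f(w_J)-f_k=g_k^T(w_0-x_k)+O(\Delta^2)=-D-\alpha\lambda_k^Tc_k+O(\Delta^2).$$

Together with $c(w_J)=(1-\alpha)c_k+e_J$, this proves (3.2). ∎

Since $P>0$, the sequence $F_k$ is nonincreasing. Therefore $-L\le F_k\le2L\rho$ and $h_k\le h_0+2L/\rho\le2L$.

**Lemma 3.2.** *While the current iterate is $x_k$, the radius satisfies*

$$\Delta\ge\frac{\kappa}{\varepsilon T},\qquad\Delta^2\ge\kappa h_k. \tag{3.4}$$

*Every accepted step satisfies*

$$P_k\ge\kappa/T,\qquad P_k\ge\kappa\rho h_k,\qquad h_{k+1}\le C\Delta_k^2. \tag{3.5}$$

*Proof.* Suppose $\Delta\le\kappa_1/(\varepsilon T)$ with $\kappa_1\le1$. Then

$$\varepsilon\Delta\le\omega,\qquad \Delta\le\kappa_1\varepsilon,\qquad \rho\Delta^{J+1}\le\kappa_1\varepsilon.$$

So $P\ge\varepsilon\Delta/(2L)$, while the error in the merit function in (3.2) is at most $2C\kappa_1\varepsilon\Delta$. For small $\kappa_1$ the trial is good. The radius therefore never falls below $\min\{\bar\Delta,r_1\kappa_1/(\varepsilon T)\}$. As $\varepsilon T\ge1$, the first inequality in (3.4) follows.

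We prove the second by induction over the trials. It holds initially because $h_0\le L$. Every accepted step satisfies

$$h_{k+1}\le h_k+C\Delta_k^2, \tag{3.6}$$

by (3.2) if $\Delta_k\le1$ and by $h_{k+1}\le2L$ otherwise.

Let $\kappa_2$ be a small constant. If $\Delta^2\le\kappa_2h_k$, then $\Delta\le\sqrt{2L\kappa_2}$, and so $\Delta^2\le C\sqrt{\kappa_2}\,\alpha h_k$. By Lemma 3.1 the trial is good and $h_{k+1}\le h_k$. The radius grows, so the inequality is preserved.

If $\Delta^2>\kappa_2h_k$, a rejection leaves a squared radius of at least $r_1^2\kappa_2h_k$. An acceptance leaves a radius of at least $\beta\Delta$, and $h_{k+1}\le(\kappa_2^{-1}+C)\Delta^2$. This proves (3.4).

The estimates (3.5) follow from Lemma 3.1, (3.4), (3.6) and $h_k\le2L$. ∎

**Lemma 3.3.** *If $F_k\le4L$, then $N\le k+C(M+1)T$.*

*Proof.* Each accepted step gives $\phi_{j+1}\le F_j-\kappa/T$. Hence $F_{j+M+1}\le F_j-\kappa/T$ whenever $j+M+1\le N$. Now use $F_j\ge-L$. ∎

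It remains to estimate how long the reference value takes to fall from order $\rho$ to order one.

**Theorem 3.4.** *Every admissible run has $N\le C(M+1)\rho/\omega$. If $\beta r_2^M<1$, then $N\le CT$. The number of rejected trials obeys the same bounds.*

*Proof.* Let $F_k\ge4L$. By (3.5),

$$\phi_{k+1}\le F_k/4+C\rho\Delta_k^2.$$

So either $\phi_{k+1}\le F_k/2$, or $\Delta_k\ge\kappa\sqrt{F_k/\rho}$. In the latter case (3.1), $\omega\le\varepsilon$ and $F_k\le2L\rho$ give $P_k\ge\kappa\omega\sqrt{F_k/\rho}$. In both cases, for some $d=\kappa\omega/\sqrt\rho\le1/2$,

$$\phi_{k+1}\le F_k-2d\sqrt{F_k}\le(\sqrt{F_k}-d)^2 .$$

Consequently $\sqrt{F_{k+M+1}}\le\sqrt{F_k}-d$ as long as $F_{k+M+1}\ge4L$. Since $F_0\le2L\rho$, this phase lasts at most $C(M+1)\rho/\omega$ iterations. Lemma 3.3 and $T\le2\rho/\omega$ give the first bound.

Now let $\beta r_2^M<1$. Only finitely many $M$ satisfy this inequality, so constants may depend on $M$. Since $\rho h_j\ge\phi_j-L$, (3.5) gives a constant $\kappa_3\in(0,1)$ such that every good step satisfies

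$$\phi_{j+1}-L\le(1-\kappa_3)(\phi_j-L)\le(1-\kappa_3)(F_j-L).$$

Divide the run into blocks of $M+1$ iterations, and consider the complete blocks at whose end $F>4L$. Suppose that in $n_1$ of them all accepted steps are good, and let $n_2$ be the number of the others.

A block of the first kind multiplies $F-L$ by at most $1-\kappa_3$. Hence $n_1\le C\log\rho\le C\log T$. A block of the second kind multiplies the radius by at most $\beta r_2^M$. By (3.4),

$$\kappa/T\le\bar\Delta\,r_2^{(M+1)n_1}(\beta r_2^M)^{n_2},$$

so $n_2\le C\log T$. Lemma 3.3 gives $N\le CT$.

Finally, if $U$ trials are rejected, then $\kappa/T\le\bar\Delta r_2^Nr_1^U$. Thus $U\le C(N+\log T)$. ∎

The better dependence on $\rho$ can be secured for every memory. The reference value in (c) below is of the type used in [1].

**Corollary 3.5.** *Under A1–A3, $N\le C(M+1)T$ for every $M$ in each of the following cases:*

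(a) *$\rho h_0\le L$;*

(b) *the algorithm uses $M=0$ until the first iterate with $\rho h_k\le1$, and starts its memory there;*

(c) *Step 2 uses $\theta F_k+(1-\theta)\phi_k$ in place of $F_k$, for a fixed $\theta\in[0,1)$ on which $C$ may depend.*

*Proof.* In all cases good trials are accepted, and accepted steps satisfy $\phi_{k+1}\le F_k-\mu P_k$ with $F_k$ nonincreasing. So the three lemmas remain valid.

Case (a) is Lemma 3.3. In case (b), the monotonic phase has at most $CT$ iterations by Theorem 3.4, and Lemma 3.3 applies at its end. In case (c), (3.5) gives, for some $0<\kappa<1-\theta$,

$$\phi_{k+1}-L\le\theta(F_k-L)+(1-\theta-\kappa)(\phi_k-L)\le(1-\kappa)(F_k-L).$$

Hence $F_k>4L$ for at most $C(M+1)\log\rho$ iterations, and Lemma 3.3 applies again. ∎

## 4. Lower Bounds

Let $\mathcal N$ be the largest length of an admissible run, over all problems, starting points and matrices. In this section

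$$\ell=\tfrac12\min\{1,\bar\Delta\},\qquad 0<\varepsilon,\delta\le\ell/4,$$

and $L\ge L_0$, where $L_0$ is sufficiently large in terms of $J$ and the parameters of the algorithm. Let $q$ be the least integer with $\beta r_2^{q-1}\ge1$. Then $q\ge2$, and $\beta r_2^M\ge1$ means $M+1\ge q$.

We first show that the objective values and infeasibilities along a run can be prescribed. The objective below follows the Newton example of Cartis, Gould and Toint [3], in which a long step in an almost flat direction leaves room for interpolation. The constraint is built so that the corrections leave a chosen residual. Put

$$(\gamma,\underline h)=(2\varepsilon,0)\ \text{ if }\omega=\varepsilon^2,\qquad(\gamma,\underline h)=(0,2\delta)\ \text{ otherwise}.$$

**Lemma 4.1.** *Let $|\hat f_k|\le q+6$ and $\underline h\le\hat h_k\le\ell$ for $0\le k\le N$. There are a smooth problem with $n=3$, $m=1$ and points $x_0,\dots,x_N$ with the following properties.*

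(i) *$f_k=\hat f_k$, $h_k=\hat h_k$, and no $x_k$ passes the stopping test.*

(ii) *For $k<N$, a trial at $x_k$ with $\Delta\ge\bar\Delta$ and the exact reduced Hessian has*
$$w_J=x_{k+1},\qquad P=3\omega+\rho(\hat h_k-\underline h).$$

(iii) *These reduced Hessians have norm one, and A1–A2 hold on a compact convex set containing all points of these trials.*

*Proof.* Write $x=(u,y)\in R^2\times R$. Let $s=(\ell,\gamma)^T$, $u_k=ks$ and $B=\operatorname{diag}(2\omega/\ell^2,1)$. Fix a smooth function $\chi$ that equals one near $0$ and is supported in the disc of radius $\ell/3$. Set

$$f(x)=\sum_{k=0}^N\chi(u-u_k)\Big[\hat f_k-s^TB(u-u_k)+\tfrac12(u-u_k)^TB(u-u_k)\Big].$$

Let $a_k=1$ for even $k$ and $a_k=2$ for odd $k$. Starting from $\xi_0=0$, choose $\xi_{k+1}$ so that

$$|1-a_{k+1}/a_k|^J\,a_{k+1}\,|\xi_k-\xi_{k+1}|=\hat h_{k+1}. \tag{4.1}$$

The increments have size at most $2^J\ell$. Choosing their signs suitably keeps $|\xi_k|\le2^J\ell$.

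Join consecutive values by a fixed smooth monotone transition. This gives functions $a$ and $\xi$ of the first coordinate of $u$ that equal $a_k$ and $\xi_k$ near $k\ell$. Set

$$c(x)=a(u)\,(y-\xi(u)).$$

Then $\partial c/\partial y\ge1$. On the slab $|y|\le2^{J+1}\ell$, the derivatives of each order of $f$ and $c$ are bounded independently of $N$ and the data.

Start at $x_0=(0,\hat h_0)$, and suppose $x_k=(u_k,y_k)$ has $h_k=\hat h_k$. There $A_k=(0,0,a_k)^T$ and $\lambda_k=0$. The reduced gradient is $-Bs$, and the exact reduced Hessian is $B$. For $\Delta\ge2\ell$ we obtain $p^z=s$, $\alpha=1$ and $w_0=(u_{k+1},\xi_k)$. The corrections change only $y$, and

$$e_0=a_{k+1}(\xi_k-\xi_{k+1}),\qquad e_j=(1-a_{k+1}/a_k)\,e_{j-1}.$$

Define $x_{k+1}=w_J$. Then $h_{k+1}=\hat h_{k+1}$ by (4.1). Since $|e_j|\le2^J\ell$, all the points lie in the slab, and we take their convex hull as $\Omega$.

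We have $D=\omega+\gamma^2/2=3\omega-\rho\underline h$, which gives the value of $P$. Finally, either $\|Bs\|\ge2\varepsilon$ or $h_k\ge2\delta$, so the stopping test fails. ∎

**Theorem 4.2.** *For every $M$ and $J$, $\mathcal N\ge1/\omega$. If $\beta r_2^M\ge1$, then $\mathcal N\ge\kappa(M+1)\rho/\omega$. Both bounds are attained with exact, positive definite reduced Hessians and without rejected trials.*

*Proof.* For the first bound take $N=\lceil1/\omega\rceil$, $\hat f_k=-3\omega k$ and $\hat h_k=\underline h$. Every step has $\phi_k-\phi_{k+1}=P$, so it is good.

For the second put

$$Q=q\Big\lfloor\frac{M+1}q\Big\rfloor,\qquad I=\Big\lfloor\frac{\rho\ell}{6\omega}\Big\rfloor,\qquad N=IQ .$$

Then $(M+1)/2\le Q\le M+1$ and $I\ge1$, so $N\ge\kappa(M+1)\rho/\omega$. Prescribe

$$\hat f_k=-3\omega\,(k\bmod q),\qquad
\hat h_k=\begin{cases}\ell-3\omega i/\rho,&k=iQ,\ 0\le i\le I,\\ \underline h,&\text{otherwise.}\end{cases}$$

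These data satisfy the hypotheses of Lemma 4.1, because $\hat h_{iQ}\ge\ell/2\ge\underline h$.

We show by induction that every trial is accepted and that $\Delta\ge\bar\Delta$. If $q$ does not divide $k+1$, then

$$\phi_k-\phi_{k+1}=3\omega+\rho(\hat h_k-\underline h)=P,$$

and the step is good. If $q$ divides $k+1$, then $\hat h_k=\underline h$ and $P=3\omega$. Choose $i$ with $iQ\le k<(i+1)Q$. The value $\phi_{iQ}$ is still in memory, and

$$\phi_{k+1}=\rho\hat h_{k+1}\le\rho\ell-3\omega(i+1)=\phi_{iQ}-P\le F_k-P .$$

So this step is accepted too. Each period consists of $q-1$ expansions followed by a factor of at least $\beta$. As $\beta r_2^{q-1}\ge1$, the radius never falls below $\bar\Delta$. ∎

The last term of (1.2) needs no interpolation: a linear objective on a helix suffices. Write $x=(u,y)$ with $u$ real and $y$ complex, and identify the complex numbers with $R^2$. For a constant $b>0$, consider

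$$\min\ -2\varepsilon u\quad\text{s.t. }\ e^{-\mathrm ibu}y-1/b=0,\qquad x_0=(0,1/b). \tag{4.2}$$

Here $n=3$ and $m=2$. We use the problem only on a cylinder $\Omega=\{|u|\le K/\varepsilon,\ |y|\le K\}$, with $K$ sufficiently large in terms of $b$ and $\bar\Delta$. On this cylinder $\|A^+\|\le1$, and A1 holds with a bound independent of $\varepsilon$.

**Theorem 4.3.** *Suppose that $M=0$ or $\beta r_2\le1$. There are constants $b,\kappa_4>0$, with $b$ depending only on $J$ and $\bar\Delta$, for which the following holds. If $(\varepsilon/\rho)^{1/(J+1)}\le\kappa_4\varepsilon$, then for every choice of matrices with $\|B_k\|\le L$ the algorithm applied to (4.2) has an admissible run of length at least*

$$\kappa\,\varepsilon^{-1}(\rho/\varepsilon)^{1/(J+1)}.$$

*Proof.* We first compute the residual of a trial with $\alpha=1$ and $p^z=s$.

Take $b=1$ for the moment. The isometries $(u,y)\mapsto(u+t,e^{\mathrm it}y)$ preserve $c$, so we may assume $x_k=(0,1+c_k)$. At the point $(0,1)$,

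$$A^T(u',y')=y'-\mathrm iu',\qquad Z=(1,\mathrm i)/\sqrt2,\qquad\nabla^2c\,[Z,(u',y')]=-\mathrm iy'/\sqrt2 .$$

For $z=z_1+\mathrm iz_2$ we have $A^+z=(-z_2/2,\ z_1+\mathrm iz_2/2)$. Hence $\nabla^2c[Z,Z]=1/2$, and the real-linear map

$$Gz=\nabla^2c\,[Z,A^+z]=(z_2/2-\mathrm iz_1)/\sqrt2$$

is invertible. Let $\sigma=|s|+h_k/|s|$ be small. Then $w_0-x_k=s(Z+O(\sigma))$, and Taylor's formula and (3.3) give

$$e_0=\tfrac14s^2(1+O(\sigma)),\qquad e_j=-s\,(G+O(\sigma))\,e_{j-1}.$$

Multiplying $x$ and $c$ by $b$ reduces the general case to this one. Thus there is $H=H(b,J)>0$ such that, whenever $\sigma=b|s|+h_k/|s|$ is small,

$$\|c(w_J)\|_1=H|s|^{J+2}(1+O(\sigma)),\qquad\|w_j-x_k\|\le2|s| . \tag{4.3}$$

The implied constant depends only on $J$. Fix $b$ so small that (4.3) holds, with relative error at most $1/2$, when $h_k=0$ and $|s|\le\bar\Delta$. Define

$$s_*=\Big(\frac{32\,\varepsilon}{\mu\rho H}\Big)^{1/(J+1)} .$$

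By the choice of $\kappa_4$ we can make $s_*/\varepsilon$ as small as we wish. In particular, let $r_2s_*<\varepsilon/L$.

When $h_k$ is small,

$$\|Z_k^Tg_k\|=2\varepsilon(1+b^2|y_k|^2)^{-1/2}>\varepsilon.$$

At such a point the algorithm does not stop. Moreover, a subproblem solution with $|s|\le\varepsilon/L$ cannot be interior, so it has $|s|=\Delta$.

At $x_0$ we have $h_0=0$ and $F_0=\phi_0$. The accepted step therefore satisfies $\rho H|s|^{J+2}/2\le4\varepsilon|s|$. It follows that $\Delta_0=|s|\le s_*$.

We claim that all later radii are at most $r_2s_*$, as long as the run remains in $\Omega$. Suppose this is true up to the current trial. Inequality (3.4), which was proved trial by trial, gives $h_k\le C\Delta^2$. Thus $\alpha=1$, $|s|=\Delta$, and (4.3) holds with $\sigma=O(s_*)$. We deduce that

$$\Delta\ge\max\{s_*,\Delta_{k-1}\}\quad\Longrightarrow\quad\phi_k-\phi(w_J)<\mu P . \tag{4.4}$$

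Indeed, otherwise $P\ge\rho h_k/2$ would give

$$\rho\|c(w_J)\|_1\le4\varepsilon\Delta+(1-\mu/2)\rho h_k.$$

Apply (4.3) to this trial and to the last accepted one, and divide by $\rho H\Delta^{J+2}$. The result is

$$1-O(s_*)\le\mu/8+(1-\mu/2)(1+O(s_*)),$$

which is false for small $s_*$.

If $M=0$, (4.4) shows that every accepted radius is at most $s_*$, and the claim follows.

If $\beta r_2\le1$, we show in the same induction that every good trial has radius at most $s_*$. A trial following a good one has $\Delta\ge\Delta_{k-1}$, so (4.4) applies to it. A trial following any other has $\Delta\le\beta r_2s_*\le s_*$. Since only good trials enlarge the radius, the claim follows again.

The iterates therefore stay near the helix, and each iteration changes $u$ by at most $2r_2s_*$. At least $\lfloor1/(2r_2\varepsilon s_*)\rfloor$ iterations take place in $\Omega$. ∎

**Theorem 4.4.** *Let $L\ge L_0$, $\rho\ge2L^2$ and $0<\varepsilon,\delta\le\ell/4$. Then*

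$$\kappa T\le\mathcal N\le CT\qquad\text{if }\beta r_2^M<1,$$
$$\kappa(M+1)\rho/\omega\le\mathcal N\le C(M+1)\rho/\omega\qquad\text{if }\beta r_2^M\ge1 .$$

*The same estimates hold if the runs are restricted to $n=3$ and exact reduced Hessians.*

*Proof.* Theorems 3.4 and 4.2 give everything except the lower bound for the second term of $T$ when $\beta r_2^M<1$. In that case $M=0$ or $\beta r_2<1$.

If $(\varepsilon/\rho)^{1/(J+1)}\le\kappa_4\varepsilon$, apply Theorem 4.3; the exact reduced Hessians of (4.2) are uniformly bounded on $\Omega$. Otherwise the term is at most $C\varepsilon^{-2}\le C/\omega$, and Theorem 4.2 suffices. ∎

The problems in Theorem 4.2 depend on $\rho$, and their iterates travel far. For fixed tolerances, both features can be removed at the price of a squared logarithm.

**Theorem 4.5.** *Let $J=1$, use exact reduced Hessians, and fix $\delta$ and $\varepsilon<\ell/(2q)$. There are a smooth problem with $n=3$, $m=1$ and a nonempty open set of starting points, both independent of $\rho$ and $M$, such that for all large $\rho$:*

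(i) *with $M=0$, the algorithm stops within $O(\rho^{1/2})$ iterations;*

(ii) *with $\beta r_2^M\ge1$, it performs at least $\kappa\rho/\log^2\rho$ iterations inside a fixed bounded set.*

*Proof.* Write $x=(u,v,y)\in R^3$. Let $u_j=j\ell/q$ for $0\le j<q$, and put $u_q=u_0$. Take $f=f^{(1)}(u)+f^{(2)}(v)$, where both terms are smooth functions of one variable with compact support. Require $f^{(1)}(u_j)=-j$ for $0\le j<q$, and

$$\frac{df^{(1)}}{du}=u-u_{j+1}\ \text{ near }u_j,\qquad
\frac{df^{(2)}}{dv}=\exp\Big(-\frac1\ell\int_v^1e^{1/t}dt\Big)\ \text{ on }(0,1].$$

The last expression and all its derivatives tend to zero as $v\downarrow0$, so a smooth extension exists.

Let $c=y-\chi(u,v)\zeta(y)$, with smooth functions chosen as follows.

- $\zeta$ is nonincreasing, equals $1$ for $y\le0$ and vanishes for $y\ge\ell/8$.
- $\chi\ge0$ has compact support and vanishes for $u$ near $u_1,\dots,u_{q-1}$.
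- $\chi=\ell(1+v)/4$ for $u$ near $u_0$ and $0\le v\le1$.

Then $\partial c/\partial y\ge1$, A1–A2 hold on all of $R^3$, and the exact reduced Hessians are bounded. Start with $1/2<v<1$, with $3\ell/4<y<\ell$, and with $u$ in a sufficiently small neighbourhood of $u_0$. Part (i) follows from Theorem 3.4.

For (ii), consider the full steps. Near each resulting iterate $c=y$, so $\lambda_k=0$ and the tangential step is Newton's step for $f$. It moves $u$ cyclically through the points $u_j$, and

$$v_{k+1}=v_k-\ell e^{-1/v_k}\in(0,v_k).$$

The normal step sets $y=0$. If $q$ does not divide $k+1$, the point $w_0$ is feasible and the correction vanishes. If $q$ divides $k+1$, the correction gives

$$y_{k+1}=h_{k+1}=\ell(1+v_{k+1})/4.$$

These are the trial steps whenever $\Delta\ge\bar\Delta$. They have $D\le1/4$ and $\|Z_k^Tg_k\|\ge\ell/(2q)>\varepsilon$.

A step of the first kind reduces $f$ by at least $3/4$ and ends at a feasible point, so it is good. A step of the second kind has $P=D<1$. The earliest one is accepted for large $\rho$, because $\phi_0-\phi_q\ge\rho\ell/4-1$. Each later one satisfies

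$$F_k-\phi_{k+1}\ge\phi_{k+1-q}-\phi_{k+1}\ge\tfrac14\rho\ell(v_k-v_{k+1})=\tfrac14\rho\ell^2e^{-1/v_k}.$$

It is therefore accepted while $t_k=1/v_k$ is at most $S=\log(\rho\ell^2/4)$. Until then the radius stays at least $\bar\Delta$, as in Theorem 4.2.

Finally, $t_{k+1}-t_k\le t_k^2e^{-t_k}<1$. Hence $e^{t_{k+1}}-e^{t_k}\le2t_k^2\le2S^2$ while $t_k\le S$. Since $t_0<2$, at least $(e^S-e^2)/(2S^2)$ iterations are needed before $t_k>S$. ∎

**Remark.** In the second example of Theorem 4.2, the nonmonotonic ratio $(F_k-\phi_{k+1})/P_k$ is always at least one. Suppose that this ratio also controls the radius. Then the radius never shrinks in that example, and we may take $q=2$. The proof of the first bound in Theorem 3.4 is unchanged. For this variant, the order (1.3) is therefore exact for every $M\ge1$.

These results settle the worst case when, as in Zhu's global analysis, only boundedness is assumed of the matrices. Theorem 4.3 covers every bounded choice of $B_k$, including bounded quasi-Newton updates. Theorems 4.2 and 4.5 use exact reduced Hessians, and we have not shown that BFGS or DFP matrices attain those two lower bounds.

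## References

[1] M. Ahookhosh and K. Amini, An efficient nonmonotone trust-region method for unconstrained optimization, *Numer. Algorithms*, 59 (2012), 523–540.

[2] R.H. Byrd, R.B. Schnabel and G.A. Shultz, A trust region algorithm for nonlinearly constrained optimization, *SIAM J. Numer. Anal.*, 24 (1987), 1152–1170.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, 20 (2010), 2833–2852.

[4] C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization*, 64 (2015), 1349–1361.

[5] F.E. Curtis, M.J. O'Neill and D.P. Robinson, Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization, *Math. Program.*, 205 (2024), 431–483.

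[6] N. Dimou and M.J. O'Neill, A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization, arXiv:2604.02747, 2026.

[7] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, 23 (1986), 707–716.

[8] D.Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Math. Programming Study*, 16 (1982), 45–61.

[9] J. Nocedal and M.L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, *SIAM J. Numer. Anal.*, 22 (1985), 821–850.

[10] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[11] E.R. Panier and A.L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems, *SIAM J. Numer. Anal.*, 28 (1991), 1183–1195.

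[12] D. Zhu, A nonmonotonic trust region technique for nonlinear constrained optimization, *J. Comput. Math.*, 13 (1995), 20–31.
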